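# A Gram-Matrix Error Bound for the Orthogonal Greedy Algorithm and the Cost of Reaching a Kolmogorov Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Qian, Temlyakov and Cao bounded the error of the weak orthogonal greedy algorithm by means of the Gram–Schmidt lengths of the selected elements. We sharpen their estimate in the same setting: an arbitrary dictionary $\mathcal D$ in a complex Hilbert space, and a target having a dictionary expansion with coefficients of $\ell^1$-norm at most $M$. The results are (i) an a posteriori bound that uses the whole Gram matrix, is never larger than theirs, and can be exponentially smaller; (ii) an error bound after $n+k$ steps that is linear in the Kolmogorov width $d_n(\mathcal D)$, and gives $(2+\pi)Md_n(\mathcal D)$ after $2n$ steps with exact selection; and (iii) for exact selection and $n\ge2$, worst-case lower bounds matching (ii) up to a factor $C^{1+n/k}$. Consequently, exact selection reaches a bounded multiple of $Md_n(\mathcal D)$, uniformly over all dictionaries, if and only if it makes at least $2n-O(n/\log n)$ steps.

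## I. Introduction

This paper takes up the a posteriori analysis of greedy algorithms begun by Gao, Qian, Temlyakov and Cao [1] in their work on two-dimensional adaptive Fourier decompositions. Let $\mathcal H$ be a complex Hilbert space and $\mathcal D$ a dictionary, that is, a set of unit vectors with dense span. Put
$$\mathcal H(\mathcal D,M)=\Big\{\sum_l c_l\tilde\psi_l:\ \tilde\psi_l\in\mathcal D,\ \sum_l|c_l|\le M\Big\}.$$
Suppose that the weak orthogonal greedy algorithm (WOGA), with parameters $t_i\in(0,1]$, selects $\psi_1,\dots,\psi_N$ for $f\in\mathcal H(\mathcal D,M)$ and leaves the remainder $f_{N+1}$. The main estimate of [1] is
$$\|f_{N+1}\|\le M\Big(1+\sum_{i=1}^N\frac{t_i^2}{v_i^2}\Big)^{-1/2},\tag{1}$$
where $v_i\le1$ is the distance from $\psi_i$ to the span of its predecessors. Replacing $v_i$ by $1$ gives the classical bounds of [2], [3].

Later estimates rest on the same numbers $v_i$. Burusheva and Temlyakov [5] extended the approach to Banach spaces. Siegel and Xu [6] and Li and Siegel [7] controlled the $v_i$ by the entropy numbers of the convex hull of $\mathcal D$. Up to a constant, the direct estimate of [7] follows from (1) and a volume inequality. Li and Zhang [8] obtained nearly sharp entropy bounds in $L_p$.

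A second measure of a dictionary is its Kolmogorov width
$$d_n(\mathcal D)=\inf_{\dim Y\le n}\ \sup_{\psi\in\mathcal D}\operatorname{dist}(\psi,Y).$$
Widths and singular values are the usual benchmarks for greedy reduced bases [9], [10] and pivoted factorizations [11], which use other selection rules. For the exact algorithm (OGA, $t_i=1$), the determinant lemma of DeVore, Petrova and Wojtaszczyk [10], inserted in (1), gives $\|f_{2n+1}\|\le M\sqrt{d_n(\mathcal D)/n}$. This contains only the square root of the width.

The number $v_i$ ignores everything selected after step $i$. We prove that (1) remains true, with the same constant, when $v_i$ is replaced by
$$w_i=\min\Big\{\Big\|\sum_{j=1}^Nx_j\psi_j\Big\|:\ \operatorname{Re}x_i\ge1+\frac{1+\pi/2}{t_i}\sum_{j>i}|x_j|\Big\}.\tag{2}$$
Requiring $x_j=0$ for $j>i$ gives back $v_i$, so $w_i\le v_i$. From the new bound we deduce estimates that are linear in the width. In particular, OGA satisfies
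$$\|f_{2n+1}\|\le(2+\pi)\,M\,d_n(\mathcal D).$$
This improves the square-root estimate when $d_n(\mathcal D)$ is small compared with $1/n$. More generally, for each fixed $\lambda>1$, the best factor in front of $Md_n(\mathcal D)$ that is valid for all dictionaries after $\lceil\lambda n\rceil$ steps of OGA has exact order $n^{(2-\lambda)/(2\lambda-2)}$.

Several tools are borrowed. Splitting a determinant into large and small directions is the method of [10]. The treatment of perturbed targets follows [12]. The Gauss-sum bases in Section IV are familiar from the theory of mutually unbiased bases [14]. Geometric rescaling of block matrices with small entries is used for a related rank problem in [13]. The main new steps are the test vectors of Lemma 1 and the extremal matrices of Lemma 3.

Section II recalls the algorithms and some matrix inequalities. Section III proves the upper bounds, and Section IV the lower bounds. Section V gives three examples, and Section VI concludes.

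## II. The Algorithms and Some Matrix Facts

Inner products are linear in the first argument. Given $f$ and $\psi_1,\psi_2,\dots$, write
$$H_i=\operatorname{span}\{\psi_1,\dots,\psi_i\},\qquad f_{i+1}=f-P_{H_i}f,\qquad E_i=\|f_i\|^2,$$
where $H_0=\{0\}$ and $P_{H_i}$ is the orthogonal projection. The differences $f_i-f_{i+1}$ are mutually orthogonal, with squared norms $E_i-E_{i+1}$. Also $E_i=\langle f_i,f\rangle$.

### A. Orthogonal Greedy Algorithm

WOGA selects any $\psi_i\in\mathcal D$ with
$$|\langle f_i,\psi_i\rangle|\ge t_i\sup_{\psi\in\mathcal D}|\langle f_i,\psi\rangle|.$$

### B. Pre-Orthogonal Greedy Algorithm

The weak pre-orthogonal greedy algorithm (WPre-OGA) of [4] selects any $\psi_i\in\mathcal D\setminus H_{i-1}$ with
$$\frac{|\langle f_i,\psi_i\rangle|}{v_i}\ge t_i\sup_{\psi\in\mathcal D\setminus H_{i-1}}\frac{|\langle f_i,\psi\rangle|}{\operatorname{dist}(\psi,H_{i-1})}.\tag{3}$$
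For $t_i=1$ it is called Pre-OGA.

Our statements concern runs in which the selections exist. If a remainder vanishes, the run stops and all later remainders are zero. If $f_{N+1}\ne0$, then both rules give $\langle f_i,\psi_i\rangle\ne0$ for $i\le N$, so $\psi_1,\dots,\psi_N$ are linearly independent.

### C. Singular Values

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of a matrix $A$, let $\|A\|_F$ be its Frobenius norm, and put $\Pi_n(A)=\sigma_1(A)\cdots\sigma_n(A)$. We use the following standard facts (see, e.g., [15]).

- **(F1)** $\Pi_n(AB)\le\Pi_n(A)\Pi_n(B)$ and $\Pi_n(A)^2\le(\|A\|_F^2/n)^n$.
- **(F2)** If $A$ has $n+k$ columns and $W$ is an $(n+k)\times k$ matrix with orthonormal columns, then $\sigma_{n+i}(A)\le\sigma_i(AW)$ for $1\le i\le k$.
- **(F3)** The distance from $A$ to the matrices of rank at most $n$ is $\sigma_{n+1}(A)$ in the operator norm and $(\sum_{i>n}\sigma_i(A)^2)^{1/2}$ in the Frobenius norm.

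## III. Sharper Error Bounds for OGA and Pre-OGA

Besides (1), the paper [1] proves that WPre-OGA satisfies
$$\|f_{N+1}\|\le M\Big(1+\sum_{i=1}^N\frac{t_i^2}{r_i^2}\Big)^{-1/2},\qquad r_i=\sup_l\operatorname{dist}(\tilde\psi_l,H_{i-1}),\tag{4}$$
for $f=\sum_lc_l\tilde\psi_l$ with $\sum_l|c_l|\le M$. We refine both estimates by means of one inequality. Throughout, $L=1+\pi/2$.

### A. The Basic Inequality

Let $\psi_1,\dots,\psi_N$ be linearly independent, and let $\tau_i,\beta_i$ be positive numbers. Define
$$C_i=\Big\{\sum_{j=1}^Nx_j\psi_j:\ \operatorname{Re}x_i\ge1+\frac L{\tau_i}\sum_{j>i}\beta_j|x_j|\Big\},\qquad w_i=\min_{y\in C_i}\|y\|.\tag{5}$$
The set $C_i$ is closed and convex, omits $0$, and contains $\psi_i+H_{i-1}$. Hence $0<w_i\le v_i$. Definition (2) is the case $\tau_i=t_i$, $\beta_j=1$.

**Lemma 1.** *Suppose that $s_1,\dots,s_N>0$ satisfy*
$$|\langle f_i,\psi_i\rangle|\ge\tau_is_i,\qquad|\langle f_i,\psi_j\rangle|\le\beta_js_i\qquad(1\le i\le j\le N).$$
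*Then*
$$\sum_{i=1}^N\frac{\tau_i^2}{w_i^2}\le\sum_{l=1}^N\frac{E_l-E_{l+1}}{\min_{i\le l}s_i^2}.\tag{6}$$

*Proof.* Put $\mu_i=1/s_i$. For $0\le i\le l\le N$ let $m_{il}=\max_{i<j\le l}\mu_j$, with $m_{ll}=0$. For $1\le i\le l$ set
$$y_{il}=\sqrt{\max(\mu_i^2-m_{il}^2,0)},\qquad g_i=\sum_{l=i}^Ny_{il}(f_l-f_{l+1}).$$
Since $m_{i-1,l}=\max(\mu_i,m_{il})$, we have $y_{il}^2=m_{i-1,l}^2-m_{il}^2$. Thus $\sum_{i=1}^ly_{il}^2=m_{0l}^2$. By orthogonality, $\sum_i\|g_i\|^2$ equals the right-hand side of (6). It remains to show that $\|g_i\|\ge\tau_i/w_i$.

Fix $i$. Summation by parts gives
$$g_i=\frac{f_i}{s_i}-\sum_{l=i+1}^Np_l\frac{f_l}{s_l}-y_{iN}f_{N+1},\qquad p_l=\frac{y_{i,l-1}-y_{il}}{\mu_l}\ge0.\tag{7}$$
Write $\min(m_{il},\mu_i)=\mu_i\sin\theta_l$, where $0=\theta_i\le\dots\le\theta_N\le\pi/2$. Then $y_{il}=\mu_i\cos\theta_l$.

If $\theta_l=\theta_{l-1}$, then $p_l=0$. Otherwise the running maximum increases at $l$, so $\mu_l=m_{il}\ge\mu_i\sin\theta_l$ and
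$$p_l\le\frac{\cos\theta_{l-1}-\cos\theta_l}{\sin\theta_l}\le\theta_l-\theta_{l-1}.$$
Therefore $\sum_lp_l\le\pi/2$.

As $f_l\perp\psi_j$ for $l>j$, formula (7) yields
$$\langle\psi_j,g_i\rangle=0\ \ (j<i),\qquad|\langle\psi_i,g_i\rangle|\ge\tau_i,\qquad|\langle\psi_j,g_i\rangle|\le L\beta_j\ \ (j>i).$$
Hence every $y=\sum_jx_j\psi_j\in C_i$ satisfies
$$|\langle y,g_i\rangle|\ge\tau_i|x_i|-L\sum_{j>i}\beta_j|x_j|\ge\tau_i.$$
Taking $y$ of least norm gives $w_i\|g_i\|\ge\tau_i$. ∎

### B. Error Bound of WOGA

**Theorem 1.** *Let WOGA select $\psi_1,\dots,\psi_N$ with $f_{N+1}\ne0$. Define $w_i\le v_i$ by (2), and put $S=\sum_{i=1}^Nt_i^2/w_i^2$. If $f\in\mathcal H(\mathcal D,M)$, then*
$$\|f_{N+1}\|\le M(1+S)^{-1/2}.\tag{8}$$
*If only $\|f-h\|\le\varepsilon$ for some $h\in\mathcal H(\mathcal D,M)$, then $\|f_{N+1}\|^2\le\varepsilon^2+4M^2/S$.*

*Proof.* Lemma 1 applies with $s_i=\sup_{\psi\in\mathcal D}|\langle f_i,\psi\rangle|$, $\tau_i=t_i$ and $\beta_j=1$. If $f\in\mathcal H(\mathcal D,M)$, then $Ms_i\ge\langle f_i,f\rangle=E_i\ge E_l$ for $i\le l$. Consequently
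$$S\le M^2\sum_{l=1}^N\frac{E_l-E_{l+1}}{E_l^2}\le M^2\Big(\frac1{E_{N+1}}-\frac1{E_1}\Big).\tag{9}$$
Since $E_1\le M^2$, this gives (8).

In the second case,
$$E_i\le Ms_i+\varepsilon\sqrt{E_i}\le Ms_i+\tfrac12(E_i+\varepsilon^2),$$
so $E_i-\varepsilon^2\le2Ms_i$. We may assume $E_{N+1}>\varepsilon^2$. Then (9) holds with $E_l-\varepsilon^2$ in place of $E_l$ and $2M$ in place of $M$, which proves the claim. ∎

**Remark 1.** Each $w_i$ is the value of a convex program involving only $t_i$ and the Gram matrix of the selected elements. The program need not be solved, since (8) remains true when $w_i$ is replaced by the norm of any element of $C_i$. Unlike $v_i$, the number $w_i$ can keep decreasing as the run continues.

### C. Error Bound of WPre-OGA

**Theorem 2.** *Let $f=\sum_lc_l\tilde\psi_l$ with $\tilde\psi_l\in\mathcal D$ and $\sum_l|c_l|\le M$. Let WPre-OGA select $\psi_1,\dots,\psi_N$ with $f_{N+1}\ne0$. Put*
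$$s_i=\sup_l|\langle f_i,\tilde\psi_l\rangle|,\qquad\tau_i=\frac{|\langle f_i,\psi_i\rangle|}{s_i},\qquad\beta_j=\max_{i\le j}\frac{|\langle f_i,\psi_j\rangle|}{s_i},$$
*and define $w_i$ by (5). Then $\tau_i/w_i\ge t_i/r_i$ for every $i$, and*
$$\|f_{N+1}\|\le M\Big(1+\sum_{i=1}^N\frac{\tau_i^2}{w_i^2}\Big)^{-1/2}.\tag{10}$$

*Proof.* Again $Ms_i\ge E_i>0$, so Lemma 1 and the computation (9) give (10). The selection rule (3) gives $\tau_is_i/v_i\ge t_is_i/r_i$, and $w_i\le v_i$. ∎

Like (4), this bound refers to an expansion of $f$. It also uses the correlations with the remainders, which (4) does not.

### D. Estimation by Kolmogorov Widths

**Lemma 2.** *Let $n,k\ge1$, and let $U$ be upper triangular of order $N=n+k$, with all $|U_{ij}|\le L$. Then $\Pi_n(U)^2\le e^k\,(18(k+1))^n$.*

*Proof.* Put $r=\sqrt{k/(k+1)}$, $D=\operatorname{diag}(r,r^2,\dots,r^N)$ and $V=D^{-1}UD$. Then $V_{ij}=r^{j-i}U_{ij}$, so $\|V\|_F^2\le NL^2(k+1)$. Moreover $\Pi_n(D)\Pi_n(D^{-1})=r^{-nk}\le e^{n/2}$. By (F1),
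$$\Pi_n(U)^2\le e^n\Pi_n(V)^2\le(N/n)^n\big(eL^2(k+1)\big)^n.$$
Finally, $(N/n)^n\le e^k$ and $eL^2<18$. ∎

**Theorem 3.** *Let $n,k\ge1$, $N=n+k$ and $T=t_1\cdots t_N$. For every $f\in\mathcal H(\mathcal D,M)$, WOGA satisfies*
$$\|f_{N+1}\|\le T^{-1/k}\,\frac{\sqrt{eN}}k\,\big(18(k+1)\big)^{n/(2k)}\,M\,d_n(\mathcal D).\tag{11}$$
*For $k=n$ it also satisfies*
$$\|f_{2n+1}\|\le(2+\pi)\,T^{-1/n}M\,d_n(\mathcal D).\tag{12}$$
*If $f_{N+1}\neq0$, the same right-hand sides bound $MS^{-1/2}$, with $S$ as in Theorem 1.*

*Proof.* By Theorem 1 it suffices to prove the last assertion.

Let $y_i$ be the point of least norm in $C_i$, where $\tau_i=t_i$ and $\beta_j=1$. Put $z=y_i/w_i^2$. By convexity, $\operatorname{Re}\langle y,z\rangle\ge1$ for all $y\in C_i$. The set $C_i$ contains

- $\xi\psi_i$ whenever $\operatorname{Re}\xi=1$;
- $\psi_i+\xi\psi_j$ for $j<i$ and all $\xi\in\mathbb C$;
- $(1+L|\xi|/t_i)\psi_i+\xi\psi_j$ for $j>i$ and all $\xi\in\mathbb C$.

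The first family shows that $\alpha=\langle\psi_i,z\rangle$ is real and at least $1$. The second shows that $\langle\psi_j,z\rangle=0$ for $j<i$. The third, with $|\xi|\to\infty$, shows that $|\langle\psi_j,z\rangle|\le L\alpha/t_i$ for $j>i$.

Set $z_i=t_iz/\alpha$. Then $\|z_i\|\le t_i/w_i$, and the matrix $U_{ij}=\langle\psi_j,z_i\rangle$ is upper triangular, with $U_{ii}=t_i$ and $|U_{ij}|\le L$.

In an orthonormal basis of $H_N$, let $\Psi$ and $G$ have columns $\psi_j$ and $z_j$. Then $U=G^*\Psi$ and $\|G\|_F^2\le S$. Let the columns of $W$ be orthonormal right singular vectors of $\Psi$ for its $k$ smallest singular values. By (F2) and (F1),
$$T=\det U\le\Pi_n(U)\,\Pi_k(G^*\Psi W)\le\Pi_n(U)\Big(\frac Sk\Big)^{k/2}\prod_{i>n}\sigma_i(\Psi).$$
By (F3), $\sum_{i>n}\sigma_i(\Psi)^2\le Nd_n(\mathcal D)^2$. The arithmetic–geometric mean inequality now gives
$$S^{-1/2}\le T^{-1/k}\,\Pi_n(U)^{1/k}\,\frac{\sqrt N}k\,d_n(\mathcal D).\tag{13}$$
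Lemma 2 turns this into the bound required for (11).

If $k=n$, then $\|U\|_F^2\le N+L^2N(N-1)/2\le2L^2n^2$. Thus $\Pi_n(U)^{1/n}\le L\sqrt{2n}$ by (F1), and (13) gives the constant $2L=2+\pi$. ∎

## IV. Sharpness of the Width Estimation

Let $\Gamma_t(n,k)$ be the least constant such that
$$\|f_{n+k+1}\|\le\Gamma_t(n,k)\,M\,d_n(\mathcal D)$$
for all complex Hilbert spaces, all dictionaries, all $M$, all $f\in\mathcal H(\mathcal D,M)$, and all runs of WOGA with $t_i=t$. Put
$$\Phi_t(n,k)=\big(k/t^2\big)^{(n-k)/(2k)}.$$

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $n\ge2$, $k\ge1$ and $e^{-k}\le t\le1$,*
$$c\,10^{-n/k}\,\Phi_t(n,k)\le\Gamma_t(n,k)\le2\cdot10^{n/k}\,\Phi_t(n,k).$$
*For $t=1$, the lower bound is realized by runs with a unique maximizer at every step.*

The upper bound follows from (11), since $k+1\le2k$, $\sqrt{N/k}\le e^{n/(2k)}$ and $6\sqrt e<10$. For the lower bound we construct triangular matrices with many small singular values, and then convert them into dictionaries.

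### A. Extremal Triangular Matrices

Fix $t\in(0,1]$. Call a matrix *admissible* if it is upper triangular, has unit diagonal, and has all entries of modulus at most $1/t$. For an admissible $U$ of order $n+k$, consider the least singular value of the matrix formed by the last $k$ columns of $U^{-1}$. Let $\gamma(n,k)$ be its maximum over all such $U$. We write $F_m$ for the unitary Fourier matrix of order $m$.

**Lemma 3.** *For $n\ge0$, $k\ge1$ and $K=k/t^2$, we have $\gamma(n,k)\ge e^{-8}K^{n/(2k)}$.*

*Proof.* *Step 1: Reductions.* The identity matrix gives $\gamma\ge1$. Passing from $U$ to $1\oplus U$ shows that $\gamma$ is nondecreasing in $n$. Deleting the last row and column shows that it is nonincreasing in $k$.

If $U$ is admissible of order $n+k$, then so is
$$\begin{pmatrix}U&Z\\0&I_k\end{pmatrix},\qquad Z=\begin{pmatrix}0\\\sqrt K\,F_k\end{pmatrix}.$$
The upper right block of its inverse is $-U^{-1}Z$. Hence $\gamma(n+k,k)\ge\sqrt K\,\gamma(n,k)$, and we may assume $n<k$. Since $\gamma\ge1$, we may also assume $\ell:=\ln K\ge16$.

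Set
$$m=\lceil k/\ell\rceil,\quad p=\lceil k/m\rceil,\quad q=\lfloor n/m\rfloor,\quad\theta=q/p,\quad x=\tfrac12K^{\theta/2}.$$
Then $q<p\le\ell+1$. Since $m-1\le k/\ell$,
$$\theta\ge\frac{n-(m-1)}{k+(m-1)}\ge\frac nk-\frac2\ell.$$
Thus $K^{n/(2k)}\le2ex$, and the lemma is clear if $x<2$.

Assume $x\ge2$, so that $q\ge1$. As $\gamma(n,k)\ge\gamma(qm,pm)$, it suffices to prove
$$\gamma(qm,pm)\ge x/9.\tag{14}$$

*Step 2: A matrix of order $p$.* Put $\kappa=(p-q)/q=1/\theta-1$. Merge the two progressions
$$0,\kappa,\dots,(q-1)\kappa\qquad\text{and}\qquad1,2,\dots,p-q$$
into a list $y_1\le\dots\le y_p$, keeping repetitions. Let $J$ be the set of the $q$ indices that come from the first progression. Note that $1\in J$ and $y_p=q\kappa$.

Define $A_{ij}=x^{y_j-y_i}$ if $i\le j$ and no member of $J$ lies strictly between $i$ and $j$. Put $A_{ij}=0$ otherwise. Then $A$ has unit diagonal and $0\le A_{ij}\le x^\kappa$. Let $A_J$ consist of the rows of $A$ indexed by $J$. Each column of $A_J$ has at most two nonzero entries. We claim that, as quadratic forms,
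$$x^2A^*A\le81\,(I+x^2A_J^*A_J).\tag{15}$$

Let $\zeta\in\mathbb C^p$ and $\xi=A\zeta$. For $i<p$, the definition of $A$ gives
$$\xi_i-\zeta_i=x^{y_{i+1}-y_i}\cdot\begin{cases}\xi_{i+1},&i+1\notin J,\\ \xi_{i+1}-(\xi_{i+1}-\zeta_{i+1}),&i+1\in J.\end{cases}$$
Let $j_0=1$, and let $j_1<\dots<j_{p-q}$ be the indices outside $J$, so that $y_{j_s}=s$. Iterating the last relation gives
$$\xi_{j_{s-1}}-\zeta_{j_{s-1}}=\sum_{j_{s-1}<l\le j_s}\pm\,x^{y_l-s+1}\xi_l.$$
Therefore
$$|\xi_{j_s}|\le\frac{|\xi_{j_{s-1}}|+|\zeta_{j_{s-1}}|}x+\sum_{j_{s-1}<l<j_s}x^{y_l-s}|\xi_l|.\tag{16}$$

The last sums run over disjoint subsets of $J$. Within each of them the exponents are nonpositive and spaced by $\kappa$. Since $x^2\ge2x=K^{\theta/2}$ and $\kappa\theta\ge1/p$, we have $x^{2\kappa}\ge K^{1/(2p)}\ge e^{1/4}$. So the squares of the coefficients in each sum add up to at most $(1-e^{-1/4})^{-1}<9$.

Apply the Cauchy–Schwarz inequality in (16), take the $\ell^2$-norm over $s$, and add the norm of the coordinates of $\xi$ in $J$. This gives
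$$\|\xi\|\le\frac{\|\xi\|+\|\zeta\|}x+4\|A_J\zeta\|.$$
As $x\ge2$, it follows that $x\|A\zeta\|\le2\|\zeta\|+8x\|A_J\zeta\|$, which implies (15).

*Step 3: Making the entries small.* Let $\omega=\exp(2\pi\mathrm i/m)$, and define the unitary matrices
$$O_j=\operatorname{diag}\big(\omega^{js^2}\big)_{s=0}^{m-1}\,F_m,\qquad O=O_1\oplus\dots\oplus O_p.$$
All entries of $O_j$ have modulus $m^{-1/2}$. For $a=j-i>0$, an entry of $O_i^*O_j$ has the form $m^{-1}\sum_s\omega^{as^2+bs}$ with $b$ an integer. Its squared modulus is at most
$$m^{-2}\sum_{h=0}^{m-1}\Big|\sum_{s=0}^{m-1}\omega^{2ahs}\Big|=\frac{\gcd(2a,m)}m\le\frac{2p}m.$$

Put
$$B=O^*(A\otimes I_m)O,\qquad Z=x\big((F_qA_J)\otimes I_m\big)O,\qquad U=\begin{pmatrix}I_{qm}&Z\\0&B\end{pmatrix}.$$
The blocks of $B$ are $A_{ij}O_i^*O_j$, so $U$ is upper triangular with unit diagonal. Since $K\le pm/t^2$, the off-diagonal entries of $B$ have squared modulus at most
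$$\frac{2p}m\,x^{2\kappa}\le t^{-2}\,8p^2\,4^{-1/\theta}e^{-\theta\ell}\le t^{-2}\,8(\ell+1)^2e^{-2\sqrt\ell}\le t^{-2}.$$
Here we used $1/\theta+\theta\ell\ge2\sqrt\ell$ and $\ell\ge16$. The entries of $Z$ have modulus at most
$$\frac{2x^{1+\kappa}}{\sqrt{qm}}\le t^{-1}\,2^{1-1/\theta}\,\theta^{-1/2}\le t^{-1},$$
because $4^{u-1}\ge u$ for $u\ge1$. Thus $U$ is admissible.

By (15), $x^2B^*B\le81(I+Z^*Z)$. The last $pm$ columns of $U^{-1}$ map $B\zeta$ to $(-Z\zeta,\zeta)$, whose norm is therefore at least $(x/9)\|B\zeta\|$. This proves (14). ∎

### B. From Matrices to Dictionaries

*Proof of the lower bound in Theorem 4.* Let $N=n+k$ and $\gamma=\gamma(n-2,k+1)$. There is an admissible $U$ of order $N-1$ with $\sigma_{n-1}(U)\le1/\gamma$. Replacing $U_{ij}$ by $r^{j-i}U_{ij}$, with $r<1$ close to $1$, we may assume
$$|U_{ij}|<1/t\quad(i<j),\qquad\sigma_{n-1}(U)\le2/\gamma.$$

Let $u_0,\dots,u_N$ be an orthonormal basis of $\mathbb C^{N+1}$. With the convention $U_{N,N-1}=0$, define
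$$h_i=\sum_{l=i}^{N-1}u_l+\sqrt N\,u_N\quad(1\le i\le N),$$
$$\phi_j=\sum_{l=1}^j(U_{lj}-U_{l+1,j})u_l\quad(1\le j<N),\qquad\phi_N=\frac{h_1}{2Nt}.$$
For $i,j<N$ we have $\langle\phi_j,h_i\rangle=U_{ij}$ and $0<\langle\phi_N,h_i\rangle<1/t$.

Choose $0<\varepsilon\le t$ with $\varepsilon\|\phi_j\|<1$ for all $j$. Choose unimodular numbers $\omega_j$ with $\langle\phi_j,h_1\rangle=\omega_j|\langle\phi_j,h_1\rangle|$. Put
$$\rho_j=\sqrt{1-\varepsilon^2\|\phi_j\|^2},\qquad\chi_j=\varepsilon\phi_j-\rho_j\omega_ju_0,$$
$$\mathcal D=\{u_0,\chi_1,\dots,\chi_N\},\qquad f=h_1+\frac\varepsilon tu_0.$$
The set $\mathcal D$ consists of unit vectors and spans $\mathbb C^{N+1}$. Since $h_1=(2Nt/\varepsilon)(\chi_N+\rho_Nu_0)$, we have $f\in\mathcal H(\mathcal D,M)$ with $M=5Nt/\varepsilon$.

At the first step $\langle f,u_0\rangle=\varepsilon/t$. Since $0<\rho_j<1$ and $|\langle\phi_j,h_1\rangle|\le1/t$,
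$$|\langle f,\chi_j\rangle|=\varepsilon\,\big|\,|\langle\phi_j,h_1\rangle|-\rho_j/t\,\big|<\varepsilon/t.$$
So $u_0$ is the unique maximizer, and we select it.

Suppose that $u_0,\chi_1,\dots,\chi_{i-1}$ have been selected, where $1\le i<N$. They span the same space as $u_0,\dots,u_{i-1}$, so the remainder is $h_i$. Its correlation with $\chi_i$ is $\varepsilon$, and all its other correlations have modulus less than $\varepsilon/t$. Hence $\chi_i$ is a permitted choice, and the only one if $t=1$. After $N$ steps the remainder is $h_N$, of norm $\sqrt N$.

The matrix with columns $\phi_1,\dots,\phi_{N-1}$ is the product of a difference matrix of norm at most $2$ with $U$. By (F3), these columns lie within $4/\gamma$ of a subspace of dimension at most $n-2$. Adjoining $u_0$ and $h_1$ gives $d_n(\mathcal D)\le4\varepsilon/\gamma$. With $K=k/t^2$, Lemma 3 now yields
$$\Gamma_t(n,k)\ge\frac\gamma{20\,t\sqrt N}\ge\frac{e^{-8}}{20\,t\sqrt N}\,K^{(n-2)/(2k+2)}.$$

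For $t\ge e^{-k}$ we have $\ln K\le3k$, and so
$$\Big(\frac n{2k}-\frac{n-2}{2k+2}\Big)\ln K=\frac{n+2k}{2k(k+1)}\ln K\le3+\frac{3n}{2k}.$$
Together with $\sqrt{N/k}\le e^{n/(2k)}$, this gives $\Gamma_t(n,k)\ge\frac1{20}e^{-11}e^{-2n/k}\Phi_t(n,k)$. Since $e^2<10$, the theorem follows. ∎

**Corollary 1.** *For OGA and $n\ge2$ the following hold.*

1. *For fixed $\lambda>1$, $\ \Gamma_1(n,\lceil\lambda n\rceil-n)\asymp n^{(2-\lambda)/(2\lambda-2)}$, with constants depending only on $\lambda$.*
2. *For integers $k_n\ge1$, the sequence $\Gamma_1(n,k_n)$ is bounded if and only if $k_n\ge n-Cn/\ln n$ for some $C$ and all $n$.*

*Proof.* When $n/k$ stays bounded, Theorem 4 says that
$$\ln\Gamma_1(n,k)=\frac{n-k}{2k}\ln k+O(1).$$
This proves the first statement. For $n/2\le k\le n$, the expression is bounded exactly when $n-k=O(n/\ln n)$. In particular, it is bounded at $k=n$ and tends to infinity at $k=\lceil n/2\rceil$. Since $\Gamma_1(n,k)$ is finite and nonincreasing in $k$, the second statement follows. ∎

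## V. Examples

### A. The Gain Can Be Exponential

Let $N\ge2$ and $0<\delta\le1/7$, and let $u_1,\dots,u_{N+1}$ be an orthonormal basis. Take the dictionary and target
$$\psi_1=u_1,\qquad\psi_j=\frac{\delta u_j-u_{j-1}}{\sqrt{1+\delta^2}}\ \ (2\le j\le N+1),\qquad f=\sum_{j=1}^{N+1}\delta^{-j}u_j.$$
The vector $\sum_{j\ge i}\delta^{-j}u_j$ is orthogonal to every dictionary element except $\psi_i$. Hence OGA and Pre-OGA both select $\psi_1,\psi_2,\dots$ in order. Since $v_i\ge\delta/\sqrt2$ and $v_1=1$, the right-hand side of (1) is at least $M\delta/\sqrt{2N}$.

Now take $x_1=2$ and $x_j=2\delta^{j-2}\sqrt{1+\delta^2}$ for $2\le j\le N$. This vector is feasible in (2) for $i=2$, because $L\delta/(1-\delta)\le1/2$. The sum $\sum_jx_j\psi_j$ telescopes to $2\delta^{N-1}u_N$. Thus the right-hand side of (8) is at most $2M\delta^{N-1}$.

Every $\psi_j$ occurs in the expansion of $f$, so for Pre-OGA we have $r_i=\tau_i=\beta_i=1$ for $i\le N$. The bound (4) then equals $M/\sqrt{N+1}$, while (10) is again at most $2M\delta^{N-1}$.

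### B. The Product-Szegő Dictionary

The computations in [1] use the kernels $e_a\otimes e_b$ in $H^2(\mathbb T^2)$, where $e_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$, with parameters in a compact subset of the disc. For $0<\rho<1$, let
$$\mathcal A_\rho=\{e_a\otimes e_b:\ |a|,|b|\le\rho\}.$$
Its span is dense by the identity theorem.

The polynomials of total degree less than $m$ form a space of dimension $m(m+1)/2$. The squared distance from $e_a\otimes e_b\in\mathcal A_\rho$ to this space is
$$(1-|a|^2)(1-|b|^2)\sum_{i+j\ge m}|a|^{2i}|b|^{2j}\le\sum_{s=0}^m|a|^{2s}|b|^{2(m-s)}\le(m+1)\rho^{2m}.$$
By (12), for $f\in\mathcal H(\mathcal A_\rho,M)$ and $m\ge1$, the error of OGA on $\mathcal A_\rho$ after $m(m+1)$ steps is at most $(2+\pi)M\sqrt{m+1}\,\rho^m$.

### C. Theorem 3 Has No Counterpart for Pre-OGA

Let $z,u_0,u_1,\dots$ be an orthonormal basis, let $0<\delta<1$, and put $h_j=\sum_{i\ge j}u_i/\sqrt{i(i+1)}$ for $j\ge1$. Then $\|h_j\|^2=1/j$. Let $\mathcal D$ consist of
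$$u_0,\qquad\chi_j=\delta u_j-\sqrt{1-\delta^2}\,u_0\ \ (j\ge1),\qquad(h_1\pm2z)/\sqrt5.$$
We have $d_3(\mathcal D)\le\delta$ and $f=u_0+h_1\in\mathcal H(\mathcal D,1+\sqrt5)$.

Pre-OGA first selects $u_0$. When the selected span is that of $u_0,\dots,u_{j-1}$, the remainder is $h_j$. The quotient in (3) then equals $(i^2+i)^{-1/2}$ for $\chi_i$ with $i\ge j$, and $(4j^2+j)^{-1/2}$ for the last two elements. So $\chi_j$ is selected next. Hence $\|f_{N+1}\|=N^{-1/2}$ for every $N\ge1$, however small $\delta$ is.

## VI. Conclusion

We have sharpened the a posteriori estimates (1) and (4) of [1] without adding any assumption on the space or the dictionary. The improvement comes from letting later selections shorten the length attached to each step. For WOGA the new bound gives error estimates that are linear in a single Kolmogorov width. For OGA their worst-case order is exact at every fixed ratio $N/n>1$, and a bounded factor requires $N\ge2n-O(n/\log n)$.

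The lower bounds use complex dictionaries that depend on $n$, $k$ and $t$. We have not determined the best base of the exponential factor in Theorem 4, which matters when $k$ is much smaller than $n$. Nor do we claim that the constants $1+\pi/2$ and $2+\pi$ are optimal.
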